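# A Short Proof of the Expressiveness Theorem for Line Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of De Schouwer's characterization of message passing on line graphs. It says that such networks match the Line Weisfeiler-Leman Test (`lwl`), that `lwl` is strictly weaker than the Weisfeiler-Leman Test with Edge Decoding (`wl-ed`), and that `wl-ed` matches the standard test. The proof rests on one lemma about an operator $\partial$ that moves labels between nodes and edges. The comparison of `lwl` with `wl-ed` reduces to the identity $\partial(\partial\partial)=(\partial\partial)\partial$, and both directions of the comparison with the standard test come from the same count. The argument covers arbitrary node colourings, holds round by round, and uses no external theorem. The last equivalence fails in the presence of isolated nodes, and we prove the exact statement that replaces it.

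## 1 Introduction

Link prediction and many other learning tasks on graphs require features on edges. One way to obtain them is to pass messages between nodes and then combine the two ends of each edge. Another is to combine the ends first and then pass messages on the line graph [1]. Networks of the second kind are called Line Graph MPNNs (LG-MPNNs).

De Schouwer [2] compared these designs through two variants of the Weisfeiler-Leman test `wl`. The main result of that paper, stated there as Theorems 2–5, orders them by their ability to distinguish graphs:

$$\text{LG-MPNNs}\;=\;\texttt{lwl}\;<\;\texttt{wl-ed}\;=\;\texttt{wl}.$$

The strict inequality is the central claim. The final equality needs a proviso about isolated nodes, which Theorem 5 below supplies.

Our aim is a simpler proof of this chain. Write $R$ for one round of refinement, and $\partial$ for the operation that collects the labels of incident elements. Up to renaming of colours, the two edge tests compute $\partial R^t c$ and $R^t\partial c$ from the input colouring $c$. It therefore suffices to compare $\partial R$ with $R\partial$. This takes one line once $\partial$ is allowed to act in both directions, from nodes to edges and from edges to nodes.

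## 2 Related Work

**Graph Neural Networks** Message passing neural networks (MPNNs) were formulated in [3]. Morris et al. [4] and Xu et al. [5] showed that the Weisfeiler-Leman test [6] bounds their expressiveness and that the bound is attained. Our proofs of Theorems 2 and 3 are their arguments in our notation. Encoding a multiset by a sum of logarithms of primes is a standard device; see [7] for such encodings by a single real number.

**Expressiveness** Böker [8] relates one round of colour refinement on a hypergraph to two rounds on its incidence graph. Our operator $\partial$ takes the same viewpoint. Marey and Laclau [9] bound a gated architecture by an induction expressing its edge states through the WL colours of their ends. Shin et al. [10] construct an edge-based invariant that retains the information in a node embedding.

**Line Graph Neural Networks** The closest work is [2], to which the two edge tests and the theorems are due. Yang [11, Proposition 2] proves for uncoloured graphs that WL-equivalent graphs have WL-equivalent line graphs, using stable colourings and equitable quotients. Kunisky and Sawczuk [12, Theorem 1.3] obtain this implication from expansions of homomorphism counts, and note that covering theory also gives it for connected graphs. Both papers go on to treat higher-order tests. Our example for strictness is Whitney's exceptional pair [13].

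## 3 Background

**Graphs** Graphs are finite, simple and undirected, and carry a node colouring $c$ with values in a countably infinite set $\mathcal C$. An *element* of a graph is a node or an edge. We use two sets attached to each element.

- For a node $u$, the set $I(u)$ consists of the edges at $u$, and $\mathcal N(u)$ of the nodes adjacent to $u$.
- For an edge $uv$, we put $I(uv)=\{u,v\}$, and $\mathcal N(uv)$ consists of the other edges with an end in $\{u,v\}$.

Let $\deg(x)=|I(x)|$. Every edge has degree 2, and the elements of degree 0 are the isolated nodes.

The *line graph* $L(G)$ has the edges of $G$ as its nodes, with neighbourhoods $\mathcal N(uv)$. It gives $uv$ the colour $\xi(\{\!\{c(u),c(v)\}\!\})$, where $\xi$ is a fixed injection into $\mathcal C$ and $\{\!\{\cdot\}\!\}$ denotes a multiset.

A *node labelling* assigns a value to every node of every graph. An *edge labelling* does so for every edge. For a labelling $a$ of either kind, define a labelling of the same kind by

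$$Ra(x)=\big(a(x),\ \{\!\{a(y)\mid y\in\mathcal N(x)\}\!\}\big).\tag{1}$$

**Message Passing Neural Networks** An MPNN starts from $h^{(0)}=c$ and computes

$$h^{(t+1)}(x)=\texttt{UPD}^{(t+1)}\Big(h^{(t)}(x),\ \texttt{AGG}^{(t+1)}\big(Rh^{(t)}(x)\big)\Big).\tag{2}$$

An LG-MPNN is an MPNN run on $L(G)$, so its features are edge labellings.

**Refinements and Graph Distinguishability** A labelling $a$ *refines* a labelling $b$ of the same kind, written $a\preceq b$, if $b=F\circ a$ for a function $F$ that does not depend on the graph. This relation is transitive, and $a$ refines a pair $(b,b')$ exactly when it refines both entries. We write $a\equiv b$ if each refines the other.

The *histogram* of $a$ on $G$ is the multiset of its values there. We write $G\sim_a H$ if the histograms on $G$ and $H$ agree. Applying $F$ to both histograms shows that

$$a\preceq b\ \text{ and }\ G\sim_a H\quad\Longrightarrow\quad G\sim_b H.\tag{3}$$

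A test or network computing $a^{(0)},a^{(1)},\dots$ *distinguishes* $G$ and $H$ if $G\not\sim_{a^{(t)}}H$ for some $t$. Expressiveness is compared by inclusion of the sets of distinguished pairs.

**The Weisfeiler-Leman Test** Fix an injection $\tau$ that maps a colour together with a finite multiset of colours to a colour. The test is given by

$$\texttt{wl}^{(0)}=c,\qquad \texttt{wl}^{(t+1)}=\tau\circ R\,\texttt{wl}^{(t)}.$$

Injectivity gives $\texttt{wl}^{(t+1)}\equiv R\,\texttt{wl}^{(t)}$. In particular, $\texttt{wl}^{(t+1)}$ refines both $\texttt{wl}^{(t)}$ and $\deg$.

## 4 Theory

We first prove a lemma about incidence, which mentions neither tests nor rounds. We then recall the two edge tests and state the four theorems, numbered as in [2]. Lastly, we record the consequences for the $k$-WL hierarchy.

### 4.1 A connection between refinements and incidence

For a labelling $a$ of either kind, define a labelling of the *other* kind by

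$$\partial a(x)=\{\!\{a(y)\mid y\in I(x)\}\!\}.\tag{4}$$

Both $\partial$ and $R$ are *monotone*: $a\preceq b$ implies $\partial a\preceq\partial b$ and $Ra\preceq Rb$. Indeed, if $b=F\circ a$, it suffices to apply $F$ to each entry of (4) or (1).

**Lemma 1.**

*(i) Every node labelling $a$ satisfies $Ra\preceq\partial\partial a$.*

*(ii) Every edge labelling $b$ satisfies $(b,\partial\partial b)\preceq Rb$.*

*(iii) Let $a$ be a labelling of either kind with $a\preceq\deg$. If $G\sim_{\partial a}H$, then $a$ has the same histogram on the elements of positive degree in $G$ as on those in $H$.*

*Proof.* (i) If $Ra(u)=(\alpha,M)$, then $\partial\partial a(u)$ consists of the pairs $\{\!\{\alpha,\beta\}\!\}$, one for each entry $\beta$ of $M$.

(ii) Merge the two multisets in $\partial\partial b(uv)=\{\!\{\partial b(u),\partial b(v)\}\!\}$. Each edge in $\mathcal N(uv)$ contributes its label once, and $uv$ contributes twice. Deleting two copies of $b(uv)$ leaves the multiset in $Rb(uv)$.

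(iii) Write $\deg=d\circ a$, and merge all the multisets $\partial a(y)$ of a graph. An element with label $\alpha$ contributes exactly $d(\alpha)$ copies of $\alpha$. When $d(\alpha)>0$, dividing the multiplicity of $\alpha$ by $d(\alpha)$ recovers the number of such elements. □

Part (ii) is a multiset form of the classical identity $B^{\top}B=A_{L(G)}+2\,\mathrm{Id}$ between the incidence matrix of $G$ and the adjacency matrix of $L(G)$.

### 4.2 The two Weisfeiler-Leman tests on edges

The tests introduced in [2] are

$$\texttt{lwl}^{(0)}=\xi\circ\partial c,\qquad \texttt{lwl}^{(t+1)}=\tau\circ R\,\texttt{lwl}^{(t)},\qquad \texttt{wl-ed}^{(t)}=\chi\circ\partial\,\texttt{wl}^{(t)},\tag{5}$$

where $\chi$ is another fixed injection into $\mathcal C$. Up to $\equiv$, the injections can be dropped from all three formulas.

Two conventions in [2] differ harmlessly from ours. The colours of the ends of an edge are written there as a set, which carries the same information as our two-element multiset. Also, the formula given there for $\mathcal N(uv)$ includes $uv$ itself. This changes $Rb$ only up to $\equiv$, since $Rb(uv)$ already records $b(uv)$.

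We prove Theorems 2 and 3 here, and Theorems 4 and 5 in Appendices A and B.

**Theorem 2.** *Every LG-MPNN satisfies $\texttt{lwl}^{(t)}\preceq h^{(t)}$ at each layer $t$. Hence `lwl` distinguishes every pair that the network does.*

*Proof.* The two labellings coincide at $t=0$. By induction and monotonicity,

$$\texttt{lwl}^{(t+1)}\equiv R\,\texttt{lwl}^{(t)}\preceq Rh^{(t)}\preceq h^{(t+1)}.$$

Now apply (3). □

**Theorem 3.** *Some LG-MPNN with real features and sum aggregation computes $\texttt{lwl}^{(t)}$ at each layer $t$, and so matches `lwl` in expressiveness. For finitely many graphs and layers, its update can be a ReLU network.*

*Proof.* Identify $\mathcal C$ with $\{\log p\mid p\text{ prime}\}$. By unique factorization, a finite multiset $M$ of colours is determined by its sum $\Sigma M$. We may therefore set $\texttt{AGG}(\alpha,M)=\Sigma M$ and $\texttt{UPD}(\alpha,\Sigma M)=\tau(\alpha,M)$. Then (2) is the recursion for `lwl`.

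For finitely many graphs and layers, `UPD` is evaluated at finitely many points of $\mathbb R^2$. Project these injectively onto a line and interpolate piecewise linearly. The resulting function is a ReLU network with one hidden layer. □

**Theorem 4.** *For all $t\ge0$ we have $\texttt{wl-ed}^{(t)}\preceq\texttt{lwl}^{(t)}$, and some pair of connected graphs is distinguished by `wl-ed` but not by `lwl`. Thus `wl-ed` is strictly the more expressive test.*

**Theorem 5.** *The test `wl` distinguishes two graphs if and only if `wl-ed` distinguishes them or their isolated nodes have different multisets of colours. In particular, the two tests have equal expressiveness on graphs without isolated nodes.*

The clause about isolated nodes is absent from [2], where the proof of Lemma 9 divides by node degrees. It cannot be omitted. With all nodes coloured alike, `wl` distinguishes $K_2$ from $K_2\sqcup K_1$, while `wl-ed` gives their single edges the same colour in every round.

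### 4.3 Connection to the k-WL hierarchy

In the folklore convention, 1-WL has the expressiveness of `wl`, and each further level is strictly stronger [14]. As observed in [2], it follows that LG-MPNNs and `lwl` lie strictly below every level, and that `wl-ed` lies strictly below every level $k\ge2$.

Theorem 4 and the implications (7) below also give, for all coloured graphs and all $t\ge0$,

$$G\sim_{\texttt{wl}^{(t+1)}}H\quad\Longrightarrow\quad L(G)\sim_{\texttt{wl}^{(t)}}L(H).$$

This is the first-level transfer result of [11, 12], with a bound on the number of rounds.

## 5 Comparison of Proofs

The elementary facts behind Lemma 1 all occur, for particular WL colourings, inside the arguments of [2]. Stating them for an arbitrary labelling and a two-way operator lets one statement do the work of several, as Table 1 shows.

**Table 1: Ingredients of the two proofs**

| Step | In [2] | Here |
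|---|---|---|
| From refinement to distinguishability | Disjoint unions and a lemma on union-preserving algorithms | Apply $F$ to a histogram |
| `lwl` is bounded by `wl-ed` | Induction that matches the ends of two edges and tracks three equalities | The single line (6), iterated |
| `wl-ed` and `wl` bound each other | A separate reconstruction lemma for each direction | One count, used twice in (7) |
| LG-MPNNs match `lwl` | Theorems quoted from [4, 5] | Proved directly |

Yang's argument [11] passes to stable colourings and invokes the characterization of WL-equivalence by equitable partitions. It then derives the class sizes and neighbour counts of an induced partition of the line graph. The argument of [12] uses the characterization by homomorphism counts, together with a gadget expansion. We need neither characterization, and never use that refinement stabilizes. Those two results compare `lwl` with `wl` after stabilization, whereas the proof here also places `wl-ed` and applies at every depth.

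## 6 Outlook and Conclusion

We have derived the expressiveness chain of [2] from one lemma on incidence, and have determined exactly how isolated nodes affect its last link. The proof also shows where a line graph network loses information. The labelling $\partial\partial b$ keeps the edges at the two ends of $uv$ in separate multisets, and $Rb$ merges them.

Parts (ii) and (iii) of Lemma 1 already allow arbitrary edge labellings, so edge-attributed graphs are a natural next setting for the method. A direct extension to higher orders is not possible: for $k\ge2$, guaranteeing $k$-WL-equivalence of line graphs requires level $2k+1$ on the original graphs [12].

## A Proof of Theorem 4

*Proof.* Let $a$ be a node labelling. Then $Ra$ refines $a$ by definition, and refines $\partial\partial a$ by Lemma 1(i). Apply $\partial$ to both relations, and then use Lemma 1(ii) with $b=\partial a$:

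$$\partial Ra\ \preceq\ (\partial a,\ \partial\partial\partial a)\ \preceq\ R\,\partial a.\tag{6}$$

At $t=0$ we have $\texttt{wl-ed}^{(0)}\equiv\partial c\equiv\texttt{lwl}^{(0)}$. If $\partial\,\texttt{wl}^{(t)}\equiv\texttt{wl-ed}^{(t)}$ refines $\texttt{lwl}^{(t)}$, then (6) and monotonicity give

$$\texttt{wl-ed}^{(t+1)}\equiv\partial R\,\texttt{wl}^{(t)}\preceq R\,\partial\,\texttt{wl}^{(t)}\preceq R\,\texttt{lwl}^{(t)}\equiv\texttt{lwl}^{(t+1)}.$$

By (3), `wl-ed` distinguishes every pair that `lwl` does.

For strictness, take the triangle $K_3$ and the star $K_{1,3}$, with all nodes coloured alike. Their line graphs are identically coloured triangles, so `lwl` does not distinguish them. However, $\texttt{wl-ed}^{(1)}$ determines the degrees of the ends of an edge. These are $2,2$ in the triangle and $1,3$ in the star. □

## B Proof of Theorem 5

*Proof.* Fix $t\ge0$ and let $a=\texttt{wl}^{(t)}$, so that $Ra\equiv\texttt{wl}^{(t+1)}$ and $\partial a\equiv\texttt{wl-ed}^{(t)}$. Write $G\sim_a^{+}H$ if the histograms of $a$ on the non-isolated nodes agree. Then

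$$G\sim_{Ra}H\ \Longrightarrow\ G\sim_{\partial\partial a}H\ \Longrightarrow\ G\sim_{\partial a}H\ \overset{t\ge1}{\Longrightarrow}\ G\sim^{+}_{a}H.\tag{7}$$

The first implication is Lemma 1(i) with (3). The other two are Lemma 1(iii). It applies to $\partial a$ because every edge has degree 2, and to $a$ because $\texttt{wl}^{(t)}\preceq\deg$ for $t\ge1$.

Suppose that `wl` does not distinguish $G$ and $H$. By the first two implications, neither does `wl-ed`. The colours of the isolated nodes agree as multisets, because $\texttt{wl}^{(1)}\preceq(c,\deg)$.

Conversely, suppose that `wl-ed` does not distinguish the graphs and that these multisets agree. For $t\ge1$, the last implication shows that the histograms of $\texttt{wl}^{(t)}$ agree on the non-isolated nodes. They agree on the isolated nodes too, since there $\texttt{wl}^{(t)}$ depends only on $c$. Agreement at $t=0$ follows from agreement at $t=1$. □
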